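# Exact minimax estimation from ordered samples with random uniform design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gaussian nonparametric regression with $n$ uniform design points of which only the order is recorded. We find the exact asymptotic minimax $L_2$ risk over periodic Sobolev balls of smoothness $0<\alpha\le 1/2$. For $\alpha<1/2$ the risk is an explicit multiple of $n^{-\alpha}$, and VisuShrink applied as if the sample were equispaced exceeds it by exactly the factor $2^{1-\alpha}$. For $\alpha=1/2$ the usual rate survives, but Pinsker's constant is replaced by a larger one, which has a phase transition at a finite signal-to-noise ratio. The result extends to design points that are also recorded to precision $1/m$, with $m\le n^{1-\varepsilon}$. Pinsker's constant is then recovered if and only if $m/n^{(1-2\alpha)/(1+2\alpha)}\to\infty$. When this ratio is bounded, an estimator that uses neither the smoothness nor the radius of the ball attains the exact constant.

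## 1. Introduction

Orthogonal series methods for regression are simplest when the design is equispaced. Cai and Brown (1999) showed that a sample with random uniform design can be sorted and then handled as an equispaced one. The VisuShrink procedure of Donoho and Johnstone (1994) stays within a logarithmic factor of the minimax rate over Hölder classes with $\alpha\ge1/2$. The restriction arises because a uniform order statistic is about $n^{-1/2}$ away from its mean.

Their estimator uses nothing about the design except its order. This suggests three questions about smoothness at and below $1/2$:

1. Exactly how much is lost by keeping only the order?
2. Is treating the sample as equispaced the best use of the order?
3. How accurately must the design be recorded for nothing to be lost?

Earlier sharp results assume that the design is known. Pinsker (1980) found the exact minimax constant for Sobolev balls in white noise. Nussbaum (1985) and Efromovich (1996) obtained it in regression with fixed and random design. Brown et al. (2002) and Reiß (2008) proved that random design regression is asymptotically equivalent to white noise above smoothness $1/2$, and Brown and Zhang (1998) showed that such equivalences fail at $1/2$. The wavelet methods of Kovac and Silverman (2000) and Kerkyacharian and Picard (2004) also use the design points. For ordered samples at unknown uniform locations, Kumar (2015) gave mean-squared error bounds for bandlimited functions. We know of no exact minimax constant for such samples at or below smoothness $1/2$.

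In the present paper we answer the three questions for Sobolev balls. Near a point $x$, sorting translates the function by a nearly Gaussian amount with variance $x(1-x)/n$. An efficient procedure denoises the sample as if it were equispaced, and then blurs the result by the law of this translation. At $\alpha=1/2$ the translation and the noise matter equally. When the signal-to-noise ratio is small, our least favorable prior is spread over locations and frequencies. Above a critical ratio, all its additional energy goes to one location and one frequency.

Several ingredients are borrowed. The use of Gaussian priors to match a linear upper bound is Pinsker's. Damping by the characteristic function of a timing error goes back to work on jitter (Balakrishnan, 1962) and also appears for randomly shifted curves (Bigot and Gadat, 2010). The estimator combines blockwise shrinkage (Efromovich and Pinsker, 1984; Donoho and Johnstone, 1995), time-frequency blocks (Yu et al., 2008) and averaging over translations (Coifman and Donoho, 1995).

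Section 2 describes the estimator and states the main results. Section 3 studies the constant and gives the comparison with VisuShrink. Approximation results are collected in Section 4, and the main proofs are in Section 5.

## 2. Methodology

### 2.1. The model

Let $x_{(1)}<\dots<x_{(n)}$ be the order statistics of $n$ independent uniform variables on $[0,1)$, and let

$$y_i=f(x_{(i)})+\sigma z_i,\qquad i=1,\dots,n.$$

The $z_i$ are independent $N(0,1)$ variables, independent of the design, and $\sigma>0$ is known. We observe

$$(\lfloor m x_{(i)}\rfloor,\;y_i),\qquad i=1,\dots,n. \tag{1}$$

Thus we know the order of the design points and which of $m$ equal bins contains each of them. For $m=1$ only the order is known.

Functions on $[0,1)$ are extended periodically, and $\|\cdot\|$ is the $L_2[0,1]$ norm. For $f=\sum_k f_ke^{2\pi ikx}$ put

$$\|f\|_\alpha^2=\sum_k(1+4\pi^2k^2)^\alpha|f_k|^2,\qquad W^\alpha(M)=\{f\text{ real}:\|f\|_\alpha\le M\}.$$

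The minimax risk over all estimators based on (1) is

$$R_n(m)=\inf_{\hat f}\sup_{f\in W^\alpha(M)}E\|\hat f-f\|^2 .$$

We write $R_n(\infty)$ for the minimax risk when the design is observed exactly.

Throughout, $\alpha\in(0,1/2]$, $M>0$, $\sigma$ and $\varepsilon\in(0,1)$ are fixed, and $m=m_n$ is a sequence of integers with $1\le m\le n^{1-\varepsilon}$. Set

$$\nu=n/m,\qquad K=\sqrt{nm},\qquad s_n=\sigma^2K^{2\alpha+1}/n,\qquad \rho(x,\omega)=e^{-\omega^2x(1-x)}.$$

The fractional part of $t$ is denoted by $\{t\}$.

### 2.2. The estimator

Call the bin counts *regular* if all of them lie within $\nu^{2/3}$ of $\nu$. If they are not regular, estimate $f$ by $0$. Otherwise divide each bin into as many equal intervals as it has observations. Number these intervals $\Delta_1,\dots,\Delta_n$ from left to right, and let $Y=y_i$ on $\Delta_i$. This treats the sample as equispaced within each bin.

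Let

$$\ell=\frac1{m\lceil\nu^{1/4}\rceil},\qquad b=\lceil\nu^{1/8}\rceil,\qquad \Lambda=(\log n)^3,\qquad \omega_j=\frac{2\pi j}{K\ell}.$$

Note that $K\ell\asymp\nu^{1/4}$. The sliding-window Fourier transform is

$$(Ug)_{aj}=\ell^{-1/2}\int_a^{a+\ell}g(t)e^{-iK\omega_jt}\,dt,\qquad a\in[0,1),\ j\in\mathbb Z .$$

It is an isometry from $L_2$ into the space of arrays with norm $\|c\|_U^2=\ell^{-1}\int_0^1\sum_j|c_{aj}|^2da$.

Define a shrinkage map $\mathcal S$ on arrays, separately for each $a$, in three steps.

1. Cut $j=1,2,\dots$ into consecutive blocks of length $b$, stopping with the first block that contains an $\omega_j\ge\Lambda$. Set all later coefficients to zero.
2. Replace the vector $X\in\mathbb C^b$ of each block by its James–Stein estimate
$$\mathrm{JS}(X)=\Big(1-\frac{(b-1)\sigma^2}{n|X|^2}\Big)_+X .$$
3. Multiply the $j$th coefficient by $\rho(\{ma\},\omega_j)^{1/2}$.

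Negative $j$ are treated symmetrically, and $j=0$ is left unchanged. Step 3 is the blurring step. Let $P$ be the projection on the Fourier modes with $|2\pi k|\le K/\Lambda$. The estimator is

$$\hat f_\circ=PY+U^*\mathcal S\,U(Y-PY). \tag{2}$$

It depends on neither $\alpha$ nor $M$.

To describe the risk, put

$$\lambda_*=\max_{\omega>0}\frac{1-e^{-\omega^2/4}}{\omega^{2\alpha}} .$$

For $\lambda\ge\lambda_*$, the function $q_\lambda=\lambda\omega^{2\alpha}-1+\rho$ is nonnegative on $[0,1]\times[0,\infty)$. Write $\iint$ for integration over this set, and define

$$h_\lambda=(\sqrt\rho-\sqrt{q_\lambda})_+,\qquad J(\lambda)=\frac1\pi\iint h_\lambda^2,\qquad V(M,s)=\min_{\lambda\ge\lambda_*}\{\lambda M^2+sJ(\lambda)\}. \tag{3}$$

The function $h_\lambda$ is continuous, and it is positive exactly where $\lambda\omega^{2\alpha}<1$.

**Theorem 1.** *Let $0<\alpha\le1/2$ and $1\le m\le n^{1-\varepsilon}$. Then*

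$$R_n(m)=(1+o(1))\,(nm)^{-\alpha}\,V(M,s_n).$$

**Theorem 2.** *Let $0<\alpha\le1/2$ and $m=O(n^{(1-2\alpha)/(1+2\alpha)})$, so that $s_n$ is bounded. Then*

$$\sup_{f\in W^\alpha(M)}E\|\hat f_\circ-f\|^2=(1+o(1))R_n(m).$$

*In particular, for $m=1$ the estimator (2) is asymptotically exactly minimax for every $\alpha\in(0,1/2]$ and every $M>0$.*

## 3. The minimax constant

Replacing $\rho$ by $1$ and $\lambda_*$ by $0$ in (3) gives $J_0(\lambda)=\pi^{-1}\int_0^\infty(1-\sqrt\lambda\,\omega^\alpha)_+^2d\omega$ and Pinsker's expression

$$V_0(M,s)=\{(2\alpha+1)M^2\}^{1/(2\alpha+1)}\Big\{\frac{\alpha s}{\pi(\alpha+1)}\Big\}^{2\alpha/(2\alpha+1)} .$$

The constraint $\lambda\ge\lambda_*$ has no counterpart in Pinsker's problem, and it can be active. Let

$$A(\lambda)=\frac1\pi\iint\omega^{2\alpha}\big(\sqrt{\rho/q_\lambda}-1\big)_+,\qquad A_*=A(\lambda_*).$$

**Proposition 1.**

(i) *The maximum defining $\lambda_*$ is attained only at $\omega_*=2\sqrt{t_*}$, where $t_*>0$ solves $t=\alpha(e^t-1)$. Moreover $0<A_*<\infty$.*

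(ii) *If $M^2<sA_*$, the minimum in (3) is attained at the unique solution of $sA(\lambda)=M^2$, and $V$ is strictly concave in $M^2$ on this range. If $M^2\ge sA_*$, then*
$$V(M,s)=\lambda_*M^2+sJ(\lambda_*).$$

(iii) *$V(M,s)$ is continuous in $s\ge0$ and strictly larger than $V_0(M,s)$. The ratio $V/V_0$ tends to $1$ as $s\to\infty$.*

**Corollary 1.** *If only the order is observed, then*

$$n^{\alpha}R_n(1)\to\begin{cases}\lambda_*M^2,&0<\alpha<1/2,\\[2pt] V(M,\sigma^2),&\alpha=1/2.\end{cases}$$

*For $0<\alpha\le1/2$ and $m\le n^{1-\varepsilon}$, we have $R_n(m)/R_n(\infty)\to1$ if and only if $m/n^{(1-2\alpha)/(1+2\alpha)}\to\infty$.*

**Remark.** Take $\alpha=1/2$ and $m=1$. Then $\omega_*\approx2.242$ and $\lambda_*\approx0.319$. With a known design the constant is $\sigma M\sqrt{2/(3\pi)}$. With the order alone it is $\lambda_*M^2+\sigma^2J(\lambda_*)$ as soon as $M^2\ge A_*\sigma^2$. So the rate is unchanged, but the loss of efficiency is unbounded as $M/\sigma$ grows. In this range the priors of Section 5 place the excess energy $M^2-A_*\sigma^2$ near $x=1/2$, at angular frequency $\omega_*\sqrt n$. The transition occurs because $q_{\lambda_*}^{-1/2}$ is integrable in the two variables $(x,\omega)$. It would not be integrable if the variance of the translation did not depend on $x$.

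Now let $\hat f_*$ be the estimator of Cai and Brown (1999). Here $n$ is a power of two and the wavelets are periodized, compactly supported and orthonormal. The coarsest level is fixed, and soft thresholding at $\sigma\sqrt{2n^{-1}\log n}$ is applied to the wavelet coefficients of $n^{-1/2}(y_1,\dots,y_n)$.

**Theorem 3.** *For $0<\alpha<1/2$,*

$$\sup_{f\in W^\alpha(M)}E\|\hat f_*-f\|^2=(2^{1-\alpha}+o(1))\,R_n(1).$$

Thus below smoothness $1/2$ VisuShrink is rate-optimal among procedures that use only the order, with no logarithmic penalty. It loses a constant factor because it reproduces the random translation instead of averaging over it.

## 4. Approximation of the ordered sample

An event has *overwhelming probability* if its complement has probability $O(n^{-p})$ for every $p$. Since $\nu\ge n^\varepsilon$, Bernstein's inequality shows that the counts are regular with overwhelming probability. In this section we condition on regular counts. All bounds are uniform in these counts, and $n$ is large.

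For $t\in\Delta_i$ put $G(t)=x_{(i)}$ and $Z(t)=z_i$, so that

$$Y=f\circ G+\sigma Z .$$

Extend $D(t)=G(t)-t$ periodically. In a bin with $N$ points,

$$KD(t)=\sqrt\nu\,\big(G_N(\{mt\})-\{mt\}\big), \tag{4}$$

where $G_N$ is the empirical quantile function of $N$ independent uniform variables. Different bins are independent.

We shall use the following consequence of the Cauchy–Schwarz inequality. If $|\delta_1|,|\delta_2|\le r$, then

$$|g(t+\delta_1)-g(t+\delta_2)|^2\le|\delta_1-\delta_2|\int_{-r}^r|g'(t+u)|^2du. \tag{5}$$

Whenever $g'$ appears, $g$ is periodic and absolutely continuous.

**Lemma 1.** *We have $E\|g\circ G\|^2=\|g\|^2$ and $E\|g\circ G-g\|^2\le CK^{-2}\|g'\|^2$. Consequently $E\|f\circ G-f\|^2\le CK^{-2\alpha}$ on $W^\alpha(M)$.*

**Proof.** The identity follows by summing over the points of each bin. By (4) and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\Pr(K|D(t)|>z)\le2e^{-z^2}$. Hence

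$$E\big[|D(t)|\,1\{|D(t)|\ge|u|\}\big]\le CK^{-1}e^{-K^2u^2/2}.$$

Apply (5) with $\delta_1=D(t)$, $\delta_2=0$ and $r=|D(t)|$, take expectations, and integrate over $t$. For the last claim, split $f$ at angular frequency $K$. Use the derivative bound for the low part and the identity for the high part. □

The next lemma says that sorting acts on local Fourier coefficients as a random rotation.

**Lemma 2.** *On an enlarged probability space there is a process $B$, independent of the noise, with $B(a)\sim N(0,\{ma\}(1-\{ma\}))$ and with the following property. Put $(\Theta c)_{aj}=e^{i\omega_jB(a)}c_{aj}$. On an event $\Omega$ of overwhelming probability, for all $g$ and all $|t|\le1/K$,*

$$\|g\circ G-g\|\le C(\log n)\|g'\|/K, \tag{6}$$

$$\|(g\circ G)(\cdot+t)-g\circ G\|^2\le C(\log n)(K|t|+\nu^{-1/9})\|g'\|^2/K^2, \tag{7}$$

$$\|U(g\circ G)-\Theta Ug\|_U\le C\nu^{-1/20}(\|g\|+\|g'\|/K). \tag{8}$$

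**Proof.** By Csörgő and Révész (1978), $G_N$ can be coupled with a Brownian bridge $B_N$ so that, for $0\le z\le N^{1/4}$,

$$\Pr\Big(\sup_x|\sqrt N(G_N(x)-x)-B_N(x)|>N^{-1/2}(C\log N+z)\Big)\le Ce^{-cz}.$$

Do this independently in each bin with $z=N^{1/4}$, and set $B(t)=B_N(\{mt\})$ in that bin. The process $B$ is continuous and periodic. By (4), Gaussian maximal inequalities and $m\ell\le\nu^{-1/4}$, the event $\Omega$ on which

$$\sup|KD-B|\le\nu^{-1/5},\qquad\sup|B|\le\log n,\qquad\sup_{|t-t'|\le\ell}|B(t)-B(t')|\le\nu^{-1/9}$$

has overwhelming probability. On $\Omega$, (6) and (7) follow by integrating (5) with $r=3(\log n)/K$.

For (8), let $g_a$ be the $\ell$-periodic extension of the restriction of $g$ to $[a,a+\ell)$, and let $\delta=B(a)/K$. Parseval's identity gives

$$\sum_j|(U(g\circ G)-\Theta Ug)_{aj}|^2=\int_a^{a+\ell}|g(t+D(t))-g_a(t+\delta)|^2dt .$$

Insert $g(t+\delta)$ between the two terms. On the window, $|D(t)-\delta|\le2\nu^{-1/9}/K$, so (5) bounds the first difference. The second difference vanishes unless $t+\delta$ leaves the window. Its squared integral is at most twice the integral of $|g|^2$ over the points within $r$ of $a$ or $a+\ell$. Integrating against $\ell^{-1}da$ gives

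$$\|U(g\circ G)-\Theta Ug\|_U^2\le Cr\nu^{-1/9}K^{-1}\|g'\|^2+C(r/\ell)\|g\|^2 ,$$

which implies (8). □

**Lemma 3.** *Let $\psi(\omega)=\min(C_0,\lambda|\omega|^{2\alpha})$ with fixed $C_0,\lambda>0$. Then*

$$\ell^{-1}\int_0^1\sum_j\psi(\omega_j)|(Ug)_{aj}|^2da\le\lambda K^{-2\alpha}\|g\|_\alpha^2+C(K\ell)^{-\alpha}\|g\|^2 .$$

**Proof.** Put $p(y)=\sin^2(\pi y)/(\pi y)^2$. Expanding $g$ in its Fourier series gives

$$\ell^{-1}\int_0^1|(Ug)_{aj}|^2da=\sum_k|g_k|^2p(j-k\ell).$$

Since $2\alpha\le1$, the function $\psi$ is subadditive. Also $\psi(\omega)\le C|\omega|^\alpha$. Therefore

$$\psi(\omega_j)\le\lambda|2\pi k/K|^{2\alpha}+C(K\ell)^{-\alpha}|j-k\ell|^\alpha .$$

Now use $\sum_jp(j-y)=1$ and $\sup_y\sum_j|j-y|^\alpha p(j-y)<\infty$. □

**Lemma 4.** *Uniformly in $\varphi\in L_2$, $E|\langle Z,\varphi\rangle|^2\le(1+o(1))\|\varphi\|^2/n$. There is a real white noise $dW$ on the circle, independent of $(G,B)$, whose transform $\zeta=U(dW)$ satisfies*

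$$E|(UZ)_{aj}-n^{-1/2}\zeta_{aj}|^2\le C\nu^{-2/3}/n\qquad\text{for }|\omega_j|\le2\Lambda .$$

**Proof.** We have $n|\Delta_i|=1+O(\nu^{-1/3})$, which gives the first claim. Construct $W$ so that $z_i=|\Delta_i|^{-1/2}\int_{\Delta_i}dW$. If $\Pi$ denotes averaging over the intervals $\Delta_i$, then

$$\int\varphi Z=\sum_i|\Delta_i|^{1/2}\int_{\Delta_i}\Pi\varphi\,dW .$$

For the unit vector $\varphi$ defining $(UZ)_{aj}$,

$$\|\Pi\varphi-\varphi\|^2\le C\{(K\Lambda/n)^2+(n\ell)^{-1}\}\le C\nu^{-2/3}.$$

The second claim follows from the isometry of the Wiener integral. □

## 5. Proofs

### 5.1. The constant

**Proof of Proposition 1.** With $t=\omega^2/4$, we maximize $(1-e^{-t})/(4t)^\alpha$. Its logarithmic derivative is $t^{-1}\{t/(e^t-1)-\alpha\}$. The function $t/(e^t-1)$ decreases from $1$ to $0$ with negative derivative, so the maximum is unique and nondegenerate. Write

$$q_{\lambda_*}=\{\lambda_*\omega^{2\alpha}-1+e^{-\omega^2/4}\}+e^{-\omega^2/4}\{e^{\omega^2(x-1/2)^2}-1\}.$$

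For $\omega>0$ this vanishes only at $(1/2,\omega_*)$. Near that point it is at least $c\{(x-\frac12)^2+(\omega-\omega_*)^2\}$, so $q_{\lambda_*}^{-1/2}$ is integrable there. As $\omega\to0$, $q_{\lambda_*}\sim\lambda_*\omega^{2\alpha}$ uniformly in $x$. The integrand of $A_*$ is positive exactly on $0<\lambda_*\omega^{2\alpha}<1$. This proves (i).

By dominated convergence, $A$ is continuous on $[\lambda_*,\infty)$ and decreases strictly to $0$, and $J'=-A$. So the function minimized in (3) is convex, with derivative $M^2-sA(\lambda)$. This identifies the minimizer. The derivative of $V$ in $M^2$ equals the minimizer, which is strictly decreasing on $M^2<sA_*$. This proves (ii).

Continuity in $s$ follows from $0\le J\le J(\lambda_*)$. On its support,

$$h_\lambda=\frac{1-\lambda\omega^{2\alpha}}{\sqrt\rho+\sqrt{q_\lambda}},$$

which is strictly decreasing in $\rho$. Hence $J>J_0$, and so $V>V_0$ for $s>0$. For $s=0$ we have $V=\lambda_*M^2>0=V_0$. The substitution $\omega=\lambda^{-1/(2\alpha)}t$ shows that $J(\lambda)/J_0(\lambda)\to1$ as $\lambda\to\infty$. The minimizer for $V_0$ tends to infinity with $s$, and (iii) follows. □

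For a function $S\ge0$ on $[0,1]\times(0,\infty)$ define, with $0/0=0$,

$$\mathcal E(S)=\frac1\pi\iint\omega^{2\alpha}S,\qquad\Psi(S)=\frac1\pi\iint\Big(S-\frac{\rho S^2}{S+s}\Big).$$

**Lemma 5.** *For $0\le s<\infty$, the supremum of $\Psi(S)$ over continuous, compactly supported $S\ge0$ with $\mathcal E(S)<M^2$ is at least $V(M,s)$.*

**Proof.** Let $\lambda$ be the minimizer in (3) and put $\delta=M^2-sA(\lambda)$. Then $\delta\ge0$ and $(\lambda-\lambda_*)\delta=0$. For $\mu>\lambda$, the function $S_\mu=sh_\mu/\sqrt{q_\mu}$ is continuous, and

$$S_\mu-\frac{\rho S_\mu^2}{S_\mu+s}=\mu\omega^{2\alpha}S_\mu+sh_\mu^2 .$$

Thus $\mathcal E(S_\mu)=sA(\mu)$ and $\Psi(S_\mu)=\mu sA(\mu)+sJ(\mu)$.

Given a small $\eta>0$, add a continuous $S'\ge0$ with $\mathcal E(S')=(1-\eta)\delta$. Take it supported so close to $(1/2,\omega_*)$ that $1-\rho\ge(\lambda_*-\eta)\omega^{2\alpha}$ on its support. Then $\mathcal E(S_\mu+S')<M^2$. The integrand of $\Psi$ has derivative at least $1-\rho$ in $S$, so $\Psi$ increases by at least $(\lambda_*-\eta)(1-\eta)\delta$.

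By monotone convergence, a continuous cutoff near $\omega=0$ costs arbitrarily little. Letting $\mu\downarrow\lambda$ and $\eta\downarrow0$ gives the value $\lambda sA(\lambda)+sJ(\lambda)+\lambda_*\delta=V(M,s)$. □

### 5.2. The upper bound when $s_n\to s<\infty$

We show that for each fixed $\lambda\ge\lambda_*$,

$$\sup_{f\in W^\alpha(M)}E\|\hat f_\circ-f\|^2\le K^{-2\alpha}\{\lambda M^2+sJ(\lambda)+o(1)\}. \tag{9}$$

Irregular counts contribute at most $M^2$ times their probability, so we condition on regular counts. Call a term *negligible* if its mean squared norm is $o(K^{-2\alpha})$ uniformly over $W^\alpha(M)$. By Minkowski's inequality, such terms can be dropped. Note that $K/n=O(K^{-2\alpha})$.

*Step 1: removal of the extreme frequencies.* The map JS is 2-Lipschitz, since its radial profile has the form $(r-c/r)_+$. So $\mathcal S$ is 2-Lipschitz, and $Y\mapsto\hat f_\circ$ is 3-Lipschitz.

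Split $f=f^0+f^1+f^2$ at the angular frequencies $K/\Lambda$ and $K\Lambda$, with $f^0=Pf$. Since $\|f^2\|\le M(K\Lambda)^{-\alpha}$, Lemma 1 shows that $f^2$ and $f^2\circ G$ are negligible. We may therefore assume $f^2=0$. The functions $f^0$ and $f^1$ are bounded by a power of $n$, so $\Omega^c$ may be ignored in estimating terms that involve no noise. We have

$$\|(f^0)'\|/K\le MK^{-\alpha}\Lambda^{\alpha-1},\qquad\|f^1\|\le MK^{-\alpha}\Lambda^{\alpha},\qquad\|(f^1)'\|/K\le MK^{-\alpha}\Lambda^{1-\alpha}. \tag{10}$$

Put $c=Uf^1$. By Lemma 1 and (8), both $f^0\circ G-f^0$ and $U(f^1\circ G)-\Theta c$ are negligible. By Lemma 4, so is $PZ$.

Next, let $\varphi$ be a unit vector in the range of $P$. Since $\langle f^1,\varphi\rangle=0$,

$$\langle f^1\circ G,\varphi\rangle=\langle U(f^1\circ G)-\Theta c,\,U\varphi\rangle_U+\langle c,\,(\Theta^*-I)U\varphi\rangle_U .$$

On $\Omega$, (6) and (8) give $\|(\Theta^*-I)U\varphi\|_U=\|(\Theta-I)U\varphi\|_U\le C(\log n)/\Lambda$ for all such $\varphi$. By (10), the last inner product is $O(K^{-\alpha}(\log n)^{-1/2})$. Hence $P(f^1\circ G)$ is negligible, and so is $PY-f^0$.

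The map $\mathcal S$ uses only $O(K\ell\Lambda)$ coefficients for each $a$. By the preceding estimates and Lemma 4, on these coefficients $U(Y-PY)$ differs negligibly from

$$X=\Theta c+\sigma n^{-1/2}\zeta .$$

Since $f^1=U^*c$ and $U^*$ is a contraction, it remains to bound $E\|\mathcal S X-c\|_U^2$.

*Step 2: the risk in one block.* Fix $a$ and a block of positive indices, and write $\rho_j=\rho(\{ma\},\omega_j)$. The $\zeta_{aj}$, $j\ge1$, are independent standard complex normal variables. By rotation invariance, so are the coordinates of $\zeta'=\Theta^*\zeta$, and these are independent of $B(a)$. The map JS commutes with $\Theta$. So on the block,

$$\mathrm{JS}(X)=\Theta\tilde c,\qquad \tilde c=\mathrm{JS}(c+\sigma n^{-1/2}\zeta').$$

Since $Ee^{i\omega_jB(a)}=\sqrt{\rho_j}$, expanding the square gives

$$E|(\mathcal SX)_{aj}-c_{aj}|^2=(1-\rho_j)|c_{aj}|^2+\rho_jE|\tilde c_{aj}-c_{aj}|^2. \tag{11}$$

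We use the James–Stein oracle inequality (Donoho and Johnstone, 1995) in real dimension $2b$. With norms taken over the block, it states that for every $\gamma\in[0,1]$,

$$E|\tilde c-c|^2\le(1-\gamma)^2|c|^2+(\gamma^2b+1)\sigma^2/n .$$

Let $\omega^\circ$ be the first frequency of the block. Let $\rho^\circ$ and $h^\circ$ be the values of $\rho$ and $h_\lambda$ at $(\{ma\},\omega^\circ)$. Then $0\le\rho^\circ-\rho_j\le C\nu^{-1/8}$ on the block. Choose $\gamma=h^\circ/\sqrt{\rho^\circ}$ and use the identity

$$1-\rho+(\sqrt\rho-h_\lambda)^2=\min(1,\lambda|\omega|^{2\alpha})=:\psi(\omega).$$

The sum of (11) over the block is then at most

$$\sum_j\{\psi(\omega_j)+C\nu^{-1/8}\}|c_{aj}|^2+\{b(h^\circ)^2+1\}\sigma^2/n. \tag{12}$$

*Step 3: summation.* Negative indices contribute the same amount as positive ones. A discarded index contributes $|c_{aj}|^2=\psi(\omega_j)|c_{aj}|^2$, and $j=0$ contributes $\sigma^2/n$. Sum these contributions and integrate against $\ell^{-1}da$.

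By Lemma 3 and (10), the terms involving $c$ total at most $K^{-2\alpha}(\lambda M^2+o(1))$. The terms $b(h^\circ)^2\sigma^2/n$ form a Riemann sum with mesh $2\pi b/(K\ell)\to0$. They total

$$\frac{\sigma^2K}{n}\{J(\lambda)+o(1)\}=K^{-2\alpha}\{sJ(\lambda)+o(1)\}.$$

The remaining terms total $O(K\Lambda/(bn))=o(K^{-2\alpha})$. This proves (9).

### 5.3. The lower bound when $s_n\to s<\infty$

Fix $S$ as in Lemma 5. We show that

$$\liminf K^{2\alpha}R_n(m)\ge\Psi(S). \tag{13}$$

The prior is a Gaussian function composed with a random change of variable that preserves the order and the bins.

*Step 1: the prior.* Fix a large integer $L$ and a smooth function $w:[0,1]\to[0,1]$ supported in $(0,1)$. Divide $[0,1)$ into cells $I_c=[a_c,a_c+d)$ of length $d=1/(mL)$, and put $\xi_c=\{ma_c\}$. In this subsection $\omega_j=2\pi j/(Kd)$ for $j\ge1$. The mesh of these frequencies tends to zero. Let

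$$e_{cj}(u)=\sqrt{2/d}\;e^{iK\omega_ju}\,1_{I_c}(u),\qquad\tau_{cj}^2=K^{-2\alpha-1}S(\xi_c,\omega_j).$$

The real and imaginary parts of the $e_{cj}$ are orthonormal. Let the real and imaginary parts of the $\theta_{cj}$ be independent $N(0,\tau_{cj}^2)$ variables, and set

$$g(u)=\sum_{c,j}\mathrm{Re}\{\theta_{cj}e_{cj}(u)\}\,w\Big(\frac{u-a_c}d\Big).$$

Independently, let $T$ be an increasing homeomorphism of $[0,1]$ that fixes the endpoints of the bins and is affine on each cell. In each bin, independently, let the $L$ numbers $m|T(I_c)|$ have the Dirichlet distribution with all parameters equal to $\kappa=\nu L^{-3/2}$. Write $T_c'$ for the slope on $I_c$, and put $D_c=T(a_c)-a_c$. Then

$$ET_c'=1,\qquad\mathrm{Var}\,T_c'\le1/\kappa,\qquad ED_c^2\le L^{1/2}K^{-2}. \tag{14}$$

The prior is the law of $f=g\circ T^{-1}$.

*Step 2: the prior concentrates on the ball.* Fix $\eta>0$. By gamma tail bounds, all slopes lie in $[1-\eta,1+\eta]$ with overwhelming probability. Condition on such a $T$. Hölder's inequality gives

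$$\|\varphi\|_\alpha^2\le\|\varphi\|^{2-2\alpha}(\|\varphi\|^2+\|\varphi'\|^2)^\alpha. \tag{15}$$

Let $\varphi$ be the function that multiplies $\mathrm{Re}\,\theta_{cj}$ or $\mathrm{Im}\,\theta_{cj}$ in $f$. It satisfies $\|\varphi\|^2\le1+\eta$ and $\|\varphi'\|^2\le(K\omega_j+C/d)^2/(1-\eta)$. Therefore

$$E(\|f\|_\alpha^2\mid T)\le\frac{1+C\eta}{\pi L}\sum_{l=0}^{L-1}\int\omega^{2\alpha}S(l/L,\omega)\,d\omega+o(1).$$

For large $L$ and small $\eta$, the right side stays below $M^2$ by a fixed margin.

We also have $\|f\|^2+K^{-2}\|f'\|^2\le C\sum|\theta_{cj}|^2$. By (15), $\|f\|_\alpha^2$ is then a weighted sum of independent $\chi^2_1$ variables, with weights at most $C/K$ and bounded mean. The Chernoff bound gives $\Pr(\|f\|_\alpha>M\mid T)\le e^{-cK}$. Thus $f\in W^\alpha(M)$ with overwhelming probability.

In the definition of $R_n(m)$ we may restrict to estimators with $\|\hat f\|\le M$. Since $T'\le L$, the moment $E\|f\|^4$ is bounded. By the Cauchy–Schwarz inequality, $R_n(m)$ is therefore at least the Bayes risk minus $o(K^{-2\alpha})$.

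*Step 3: replacing the change of variable by rotations.* Put

$$\tilde f=\sum_{c,j}\mathrm{Re}\{\theta_{cj}e^{-iK\omega_jD_c}e_{cj}\}.$$

For $x\in I_c\cap T(I_c)$ we have $|T^{-1}(x)-(x-D_c)|\le d|T_c'-1|$. By (14), the resulting phase error has mean square at most $CK^2d^2/\kappa=CL^{-1/2}$. Also by (14), the symmetric difference of $I_c$ and $T(I_c)$ has expected length $o(d)$. The coefficients are centered, independent, and independent of $T$, so these errors can be summed term by term. This gives

$$\limsup K^{2\alpha}E\|f-\tilde f\|^2\le C_S\,(L^{-1/2}+\|1-w\|^2), \tag{16}$$

where $C_S$ depends only on $S$.

*Step 4: the Bayes risk for $\tilde f$.* Reveal the points $u_i=T^{-1}(x_{(i)})$. They have the same order and the same bins as the design points, so (1) is a function of $(u,y)$. Given $T$, they form an ordered sample from the density $T'$. The array $\theta$ is independent of $(T,u)$, and $y_i=g(u_i)+\sigma z_i$. Consequently $\theta$ and $T$ are independent given $(u,y)$, and the conditional law of $T$ depends only on $u$. Put

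$$\bar\theta_{cj}=E(\theta_{cj}\mid u,y),\qquad\chi_{cj}=E(e^{-iK\omega_jD_c}\mid u).$$

By orthonormality, every estimator satisfies

$$E\|\hat f-\tilde f\|^2\ge\sum_{c,j}\big\{2\tau_{cj}^2-E\big(|\bar\theta_{cj}|^2|\chi_{cj}|^2\big)\big\}. \tag{17}$$

Given $u$, the estimation of $\theta$ is a Gaussian linear problem. Consider a real coordinate with prior variance $\tau^2>0$ and regressor $\varphi$. A positive definite matrix $Q$ satisfies $(Q^{-1})_{kk}\ge1/Q_{kk}$. So the posterior variance of this coordinate is at least $\{\tau^{-2}+\sigma^{-2}\sum_i\varphi(u_i)^2\}^{-1}$. Since $ET'=1$, we have $E\sum_i\varphi(u_i)^2=n\|\varphi\|^2\le n$. Jensen's inequality now gives

$$E|\bar\theta_{cj}|^2\le\frac{2\tau_{cj}^4}{\tau_{cj}^2+\sigma^2/n},\qquad E(|\bar\theta_{cj}|^2\mid u)\le2\tau_{cj}^2. \tag{18}$$

If $\xi_c=0$, then $\chi_{cj}=1$. Otherwise let $N'$ and $N''$ count the $u_i$ in the bin of $I_c$ to the left and to the right of $a_c$. By conjugacy, given $u$,

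$$\xi_c+mD_c\sim\mathrm{Beta}\big(N'+\nu L^{-1/2}\xi_c,\;N''+\nu L^{-1/2}(1-\xi_c)\big).$$

Here $N'/\nu\to\xi_c$ and $N''/\nu\to1-\xi_c$ in probability, and $K=m\sqrt\nu$. The central limit theorem for beta variables gives

$$E\big|\,|\chi_{cj}|^2-\rho_L(\xi_c,\omega_j)\big|\to0,\qquad\rho_L=\rho^{1/(1+L^{-1/2})}. \tag{19}$$

The conditional mean of $D_c$ does not affect $|\chi_{cj}|$. The convergence is uniform over bounded $\omega_j$, because characteristic functions converge locally uniformly. It is uniform in $c$, because the law involved depends only on $\xi_c$, which takes $L$ values.

Recall that $\sigma^2/n=s_nK^{-2\alpha-1}$. From (17)–(19),

$$\liminf K^{2\alpha}\inf_{\hat f}E\|\hat f-\tilde f\|^2\ge\frac1{\pi L}\sum_{l=0}^{L-1}\int\Big(S-\frac{\rho_LS^2}{S+s}\Big)(l/L,\omega)\,d\omega .$$

Combine this with (16) by Minkowski's inequality. Then let $L\to\infty$ and $\|1-w\|\to0$. This proves (13).

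### 5.4. Proof of Theorems 1 and 2 and Corollary 1

Passing to subsequences, we may assume $s_n\to s\in[0,\infty]$. If $s<\infty$, both theorems follow from (9), (13), Lemma 5 and the continuity of $V$.

Suppose $s=\infty$, and put $r_n=V_0(M,\sigma^2/n)=K^{-2\alpha}V_0(M,s_n)$. Then $K^{-2\alpha}=o(r_n)$. By Proposition 1(iii), it suffices to show that $R_n(m)\sim r_n$.

For the upper bound, let $\lambda$ minimize $\lambda M^2+\sigma^2J_0(\lambda)/n$. On regular counts, multiply the Fourier coefficients of $Y$ by $(1-\sqrt\lambda\,|2\pi k|^\alpha)_+$. Otherwise use the estimate $0$. This filter is a contraction, so by Lemma 1 we may replace $f\circ G$ by $f$. The squared bias is then at most $\lambda M^2$. By Lemma 4, the variance is at most $(1+o(1))\sigma^2J_0(\lambda)/n$. Hence $R_n(m)\le(1+o(1))r_n$.

For the lower bound, repeat Section 5.3 with $d=1/L$, with $T$ the identity, and with $K$ replaced by $n^{1/(2\alpha+1)}$. Now $u$ is the design itself, $\chi_{cj}=1$ and $s=\sigma^2$. The proof of Lemma 5 applies with $\rho=1$ and $\delta=0$, and it gives $V_0$ in place of $V$. Thus

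$$R_n(m)\ge R_n(\infty)\ge(1+o(1))r_n .$$

This completes the proof of Theorem 1.

Taking $m=\lfloor n^{1-\alpha}\rfloor$, for which $s_n\to\infty$, shows that $R_n(\infty)\sim r_n$. So for every sequence $m\le n^{1-\varepsilon}$,

$$R_n(m)/R_n(\infty)\sim V(M,s_n)/V_0(M,s_n).$$

For $m=1$ we have $s_n=\sigma^2n^{\alpha-1/2}$. Corollary 1 now follows from Proposition 1. □

### 5.5. Proof of Theorem 3

Here $m=1$ and $K=\sqrt n$. We first show that $\hat f_*-f\circ G$ is negligible in the sense of Section 5.2. The map $Y\mapsto\hat f_*$ is 1-Lipschitz, so we may again assume $f^2=0$.

Put $F=f\circ G$, and choose a level $j$ with $2^j\asymp n^{(3-2\alpha)/4}$. This exponent lies strictly between $1/2$ and $1-\alpha$. By (7) and (10), on $\Omega$,

$$\beta_n:=\sup_{|t|\le C2^{-j}}\|F(\cdot+t)-F\|=o(n^{-\alpha/2}).$$

Let $F_\phi=\sum_if(x_{(i)})\phi(n\cdot-i)$, periodized, where $\phi$ is the father wavelet. Let $P_j$ be the projection on the scaling space of level $j$. Since $\phi$ has compact support and its translates sum to one, we have the standard bounds $\|F_\phi-F\|\le C\beta_n$ and $\|F-P_jF\|\le C\beta_n$.

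Soft thresholding estimates a coefficient $\theta$ with risk at most $\min\{2\theta^2+\sigma^2/n^2,\ (2\log n+1)\sigma^2/n\}$ (Cai and Brown, 1999, Lemma 4). Use the second bound below level $j$ and the first from level $j$ on. On $\Omega$, the expectation over the noise satisfies

$$E_z\|\hat f_*-F_\phi\|^2\le C2^jn^{-1}\log n+C\beta_n^2=o(n^{-\alpha}).$$

Off $\Omega$, all terms are polynomially bounded. Hence $\hat f_*-f\circ G$ is negligible, and it remains to evaluate $\sup_fE\|f\circ G-f\|^2$.

By Step 1 of Section 5.2, $U(f\circ G-f)$ differs negligibly from $(\Theta-I)Uf^1$. The definition of $\lambda_*$ gives

$$E|e^{i\omega B(a)}-1|^2\le2(1-e^{-\omega^2/8})\le\min(2,\,2^{1-\alpha}\lambda_*|\omega|^{2\alpha}).$$

By Lemma 3, the supremum is at most $(2^{1-\alpha}\lambda_*M^2+o(1))n^{-\alpha}$.

For the reverse inequality take $f(t)=\gamma_nw(t)\cos(\omega Kt)$. Here $\omega=\sqrt2\,\omega_*$, the function $w\ne0$ is smooth and supported near $1/2$, and $\gamma_n$ is chosen so that $\|f\|_\alpha=M$. By (15),

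$$\gamma_n^2\|w\|^2\ge(2-o(1))M^2(\omega K)^{-2\alpha}.$$

On $\Omega$ we have $f(G(t))=\gamma_n\{w(t)\cos(\omega Kt+\omega B(t))+o(1)\}$ uniformly in $t$. The Riemann–Lebesgue lemma then gives

$$E\|f\circ G-f\|^2=\gamma_n^2\Big\{\int w(t)^2\big(1-e^{-\omega^2t(1-t)/2}\big)dt+o(1)\Big\}.$$

Shrinking the support of $w$ to the point $1/2$ yields the constant

$$2M^2\omega^{-2\alpha}(1-e^{-\omega^2/8})=2^{1-\alpha}\lambda_*M^2 .$$

The theorem follows from Corollary 1. □
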